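\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ncrank}{ncrank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A pole placement theorem for switched linear systems\\ and its data-driven form}
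\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For discrete-time switched linear systems with $n$ states, $Q$ modes and a measured active mode, we determine when state feedback can make the closed loop similar to almost every prescribed switched system of order $n$, with one change of coordinates for all modes. The criterion is a Kalman-type subspace inequality. It reduces to controllability for $Q=1$, and it requires the modes to have fewer than $n$ unactuated directions in total. The same inequality describes the interior of the set of systems that causal controllers can stabilize at every rate under arbitrary switching. For noise-free data it becomes an informativity test, which is decidable in deterministic polynomial time for rational data. If a system satisfies the criterion, then the shortest experiment passing this test has exactly $(2Q-1)n+1$ transitions.
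\end{abstract}

\section{Introduction}

Switched linear systems describe plants that jump between finitely many linear modes of operation~\cite{Liberzon}. For a single mode, the possibilities of state feedback are settled by Wonham's theorem~\cite{Wonham}: the closed-loop poles can be chosen freely if and only if the system is controllable. Almost every matrix is determined up to similarity by its eigenvalues. Controllability therefore means that almost any linear dynamics can be imposed in suitable coordinates.

Under switching, the poles of the individual modes do not even decide stability. The behavior depends on all products of the closed-loop matrices, and hence on their position relative to each other. The counterpart of pole placement is then to prescribe the whole tuple of closed-loop matrices up to one \emph{common} similarity. This fixes at once the poles under every periodic switching signal, the worst-case decay rate, and the existence of a common quadratic Lyapunov function (CQLF).

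Eigenstructure assignment, which goes back to Moore~\cite{Moore}, has been used to reach special tuples. Simultaneous triangularization by feedback is studied in~\cite{HB13,Hai16}, where sufficient conditions are given under which it is generically possible, also with arbitrary eigenvalues. Feedback rectification~\cite{HGWTR} asks for simultaneously diagonalizable closed-loop matrices. Picchiotti, Alves Lima and Girard~\cite{PLG} characterize deadbeat stabilizability by a subspace recursion and prove that it is equivalent to stabilizability at every exponential rate.

Schmitz, Gernandt, Honecker and Worthmann~\cite{SGHW} placed rectification in the data-informativity framework of~\cite{vWETC}. For one given choice of real poles they obtain an exact test from Rado's theorem, and they show by example that data can suffice for rectification without identifying the system. Approximate rectification from disturbed data is treated in~\cite{GSHW}. These results concern diagonal, triangular or nilpotent closed loops. They leave open which switched systems, and which data, permit a free choice of the closed loop.

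In this paper, we answer this question for mode-dependent state feedback. The criterion, which we call \emph{free controllability}, is that every nonzero space $\cH$ of row vectors satisfies
\[
 \sum_{q=1}^Q\dim\{\xi\in\cH:\ \xi B_q=0,\ \xi A_q\in\cH\}<\dim\cH .
\]
It forces $\sum_q(n-\rank B_q)<n$, so it is a strong actuation requirement. Our results show that it cannot be weakened.
\begin{itemize}
\item Almost every tuple of closed-loop matrices can be assigned up to a common similarity if the system is freely controllable. Otherwise the assignable tuples form a null set (Theorem~\ref{thm:main}).
\item Free controllability holds if and only if all nearby systems can be triangularized with arbitrary real poles. It also holds if and only if each nearby system can be stabilized at every rate by some causal, possibly nonlinear, controller (Theorem~\ref{thm:main}).
\item The controllable subspace and Heymann's lemma have switched counterparts (Proposition~\ref{prop:kalman} and Lemma~\ref{lem:heymann}).
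\item Noise-free data are informative for almost every tuple if and only if a rank inequality holds. For rational data it can be decided in deterministic polynomial time (Theorem~\ref{thm:data} and Proposition~\ref{prop:poly}).
\item For every freely controllable system, the least number of transitions that achieves this is $(2Q-1)n+1$, whatever the number of inputs (Theorem~\ref{thm:experiment}).
\end{itemize}
Exactly diagonal tuples may belong to the exceptional set, as an example will show.

The main difficulty is to prove that certain coupled Sylvester equations have a \emph{nonsingular} solution. Free controllability is a stability condition for a quiver representation in the spirit of King~\cite{King}. The closest algebraic results we know are Crawley-Boevey's theorem on homomorphisms into general representations~\cite{CB} and the local-global principles for linear dependence of noncommutative functions~\cite{BK,Volcic}. They apply to matrices of sufficiently large size, whereas static feedback needs size exactly $n$. We reach this size by combining a bound of Derksen and Makam~\cite{DM} with an invariance argument.

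Section~\ref{sec:prelim} states the problem and the results we use on noncommutative rank. Section~\ref{sec:model} proves the pole placement theorem, and Section~\ref{sec:data} derives its data-driven form. Examples follow in Section~\ref{sec:examples} and open questions in Section~\ref{sec:conclusion}.

\medskip
\noindent\textbf{Notation}.
The set of modes is $\cQ=\{1,\dots,Q\}$. For a space $\cW$ of column vectors, $\cW^\perp$ is the space of row vectors annihilating it, and vice versa. We abbreviate $\cH^2=\cH\times\cH$. The pseudoinverse of $M$ is $M^\dagger$, and $\wedge^rM$ is the matrix of its $r\times r$ minors. \emph{Almost every} means: outside the zero set of a nonzero polynomial.

\section{Preliminaries}\label{sec:prelim}

Subsection~\ref{ssec:assign} reduces the assignment problem to linear matrix equations. Subsection~\ref{ssec:nc} collects the known results needed to solve them.

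\subsection{Stabilization, rectification, and assignment}\label{ssec:assign}

Let $A_q\in\R^{n\times n}$ and $B_q\in\R^{n\times m}$, $q\in\cQ$, and consider
\begin{equation}\label{eq:sys}
 x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad k\ge0,
\end{equation}
with an arbitrary switching signal $\sigma:\N\to\cQ$. No rank assumption is made on $B_q$, so mode-dependent input dimensions are covered by adding zero columns.

A \emph{causal controller} chooses $u_k$ as any function of $x_0,\dots,x_k$ and $\sigma(0),\dots,\sigma(k)$. The system is \emph{stabilizable at every rate} if for each $\gamma\in(0,1)$ there are a causal controller and a constant $C$ such that $\|x_k\|\le C\gamma^k\|x_0\|$ for all $x_0$, $\sigma$ and $k$.

\begin{definition}
A \emph{target} is a tuple $\Lambda=(\Lambda_1,\dots,\Lambda_Q)\in(\R^{n\times n})^Q$. It is \emph{assignable} if there are a nonsingular $V\in\R^{n\times n}$ and matrices $F_q\in\R^{m\times n}$ with
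\begin{equation}\label{eq:assign}
 (A_q+B_qF_q)V=V\Lambda_q,\qquad q\in\cQ.
\end{equation}
\end{definition}

Under the feedback $u_k=F_{\sigma(k)}x_k$, the variable $z_k=V^{-1}x_k$ then obeys $z_{k+1}=\Lambda_{\sigma(k)}z_k$. If all $\Lambda_q$ have spectral norm less than one, then $\|V^{-1}x\|^2$ is a CQLF. Feedback rectification with real poles is the case of diagonal targets.

We describe mode $q$ by its \emph{transition space} and the annihilator of this space,
\[
 \cR_q:=\im\begin{bmatrix}I_n&0\\A_q&B_q\end{bmatrix},\qquad
 \cL_q:=\cR_q^\perp=\{(-\xi A_q,\xi):\ \xi B_q=0\}.
\]
A subspace $\im\left[\begin{smallmatrix}X\\X^+\end{smallmatrix}\right]$ of $\R^n\times\R^n$ is the transition space of some pair $(A,B)$ if and only if $\rank X=n$. In that case one can take $A=X^+X^\dagger$ and $B=X^+(I-X^\dagger X)$.

Put $d_q:=\dim\cL_q=n-\rank B_q$ and $d:=\sum_qd_q$. Let the rows of $L_q=[\,L_{q,0}\ L_{q,1}\,]$ be a basis of $\cL_q$. Let $\Phi_0\in\R^{d\times n}$ have the block rows $L_{1,0},\dots,L_{Q,0}$, and let $\Phi_q\in\R^{d\times n}$ have $L_{q,1}$ as its $q$th block row and zeros elsewhere. The pencil $\Phi_0+\sum_q\lambda_q\Phi_q$ is the one used in~\cite{SGHW} to compute common eigenvectors. We evaluate it at matrices:
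\begin{equation}\label{eq:sylv}
 \Phi_0V+\sum_{q\in\cQ}\Phi_qV\Lambda_q=0 .
\end{equation}
This equation says that $\im(V\Lambda_q-A_qV)\subseteq\im B_q$ for all $q$. Hence $\Lambda$ is assignable if and only if \eqref{eq:sylv} has a nonsingular real solution $V$, and then $F_q=B_q^\dagger(V\Lambda_qV^{-1}-A_q)$ satisfies~\eqref{eq:assign}.

\subsection{Noncommutative rank}\label{ssec:nc}

Let $\Phi=(\Phi_0,\dots,\Phi_Q)$ now be any tuple of complex $d\times n$ matrices. Its \emph{noncommutative rank} $\ncrank\Phi$ is the rank of $\sum_js_j\Phi_j$ over the free skew field in the variables $s_j$. For a subspace $\cY\subseteq\C^{1\times d}$ write $\cY\Phi:=\sum_{j=0}^Q\cY\Phi_j$. We call $\Phi$ \emph{expanding} if $\dim\cY\Phi>\dim\cY$ for all $\cY\neq0$.

\begin{theorem}\label{thm:nc}
Let $d\ge1$.
\begin{enumerate}[label=\rm(\alph*)]
\item {\rm\cite{FR}} We have $\ncrank\Phi=d$ if and only if $\dim\cY\Phi\ge\dim\cY$ for all $\cY$.
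\item {\rm\cite[Theorem~1.8 and Proposition~1.12]{DM}} If the $\Phi_j$ are of size $d\times d$ and $\ncrank\Phi=d$, then for each $k\ge\max\{1,d-1\}$ there are $M_j\in\C^{k\times k}$ such that $\sum_j\Phi_j\otimes M_j$ is nonsingular.
\item {\rm\cite{IQS}} For rational matrices, $\ncrank\Phi$ is computable in deterministic polynomial time.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:onto}
Let $d\ge1$ and $\dim\cY\Phi\ge\dim\cY$ for all $\cY$. Then there are $d$ column indices such that, for the corresponding submatrices $\Phi_j'$, the determinant $\delta(\Lambda)$ of the map
\[
 \C^{d\times n}\to\C^{d\times n},\qquad V'\mapsto\Phi_0'V'+\sum_{q\in\cQ}\Phi_q'V'\Lambda_q,
\]
is a nonzero polynomial in $\Lambda\in(\C^{n\times n})^Q$.
\end{corollary}

\begin{proof}
By (a), we have $d\le n$, and some $d$ columns are independent over the free skew field. Apply (b) to them with $k=n$. After a small perturbation $M_0$ is nonsingular, and after multiplication by $I\otimes M_0^{-1}$ we may assume $M_0=I$. The displayed map has the matrix $\Phi_0'\otimes I+\sum_q\Phi_q'\otimes\Lambda_q^\top$.
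\end{proof}

\section{Model-based assignment}\label{sec:model}

We state the main theorem in Subsection~\ref{ssec:main}, establish its algebraic core in Subsection~\ref{ssec:core}, and complete the proof in Subsection~\ref{ssec:proof}. Subsection~\ref{ssec:structure} contains structural results.

\subsection{Free controllability and the main theorem}\label{ssec:main}

For a subspace $\cH\subseteq\R^{1\times n}$ let $\cH_q:=\{\xi\in\cH:\xi B_q=0,\ \xi A_q\in\cH\}$. These are the functionals in $\cH$ whose next value in mode $q$ is determined by the present values of the functionals in $\cH$. The space $\cH_q$ is isomorphic to $\cL_q\cap\cH^2$. Define
\begin{equation}\label{eq:chi}
 \chi(\cH):=\dim\cH-\sum_{q\in\cQ}\dim(\cL_q\cap\cH^2).
\end{equation}

\begin{definition}
System~\eqref{eq:sys} is \emph{freely controllable} if $\chi(\cH)>0$ for all $\cH\ne0$.
\end{definition}

The pair $(A_q,B_q)$ is uncontrollable if and only if $\cH_q=\cH$ for some $\cH\neq0$. Thus all modes of a freely controllable system are controllable, and for $Q=1$ the two notions coincide. The choice $\cH=\R^{1\times n}$ gives $d<n$. For $Q=2$ this is the parameter count $\rank B_1+\rank B_2\ge n+1$ mentioned in~\cite{HGWTR}.

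\begin{theorem}\label{thm:main}
For system~\eqref{eq:sys} the following are equivalent:
\begin{enumerate}[label=\rm(\roman*)]
\item the system is freely controllable;
\item almost every target is assignable;
\item the assignable targets do not form a Lebesgue null set;
\item there are $F_1,\dots,F_Q$ such that, with $K_q=A_q+B_qF_q$, the linear map
\[
 (Z,E_1,\dots,E_Q)\mapsto(K_qZ-ZK_q+B_qE_q)_{q\in\cQ}
\]
from $\R^{n\times n}\times(\R^{m\times n})^Q$ to $(\R^{n\times n})^Q$ is onto;
\item for each system in some neighborhood of $(A_q,B_q)_{q\in\cQ}$ and all real numbers $\lambda_{q,i}$, there is an assignable target in which every $\Lambda_q$ is upper triangular with diagonal $(\lambda_{q,1},\dots,\lambda_{q,n})$;
\item each system in some neighborhood of $(A_q,B_q)_{q\in\cQ}$ is stabilizable at every rate.
\end{enumerate}
In {\rm(v)} and {\rm(vi)} the controller may depend on the perturbed system.
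\end{theorem}

We first record some properties of $\chi$. The objects $\cL_q$, $\Phi$ and $\chi$ make sense for arbitrary real subspaces $\cR_q=\im\left[\begin{smallmatrix}X_q\\X_q^+\end{smallmatrix}\right]$ of $\R^n\times\R^n$, and we allow this generality until the end of the subsection. After complexification, \eqref{eq:chi} also applies to complex $\cH$. If the rows of $S$ span $\cH$, then the rank--nullity theorem gives
\begin{equation}\label{eq:chirank}
 \chi(\cH)=\sum_{q\in\cQ}\rank\begin{bmatrix}SX_q\\SX_q^+\end{bmatrix}-(2Q-1)\rank S .
\end{equation}
The spaces $\cL_q\cap\cH^2$ and $\cL_q\cap(\cH')^2$ both lie in $\cL_q\cap(\cH+\cH')^2$, and they intersect in $\cL_q\cap(\cH\cap\cH')^2$. Therefore
\begin{equation}\label{eq:submod}
 \chi(\cH+\cH')+\chi(\cH\cap\cH')\le\chi(\cH)+\chi(\cH').
\end{equation}

\begin{lemma}\label{lem:expand}
The following are equivalent:
\begin{enumerate}[label=\rm(\alph*)]
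\item $\chi>0$ on all nonzero real subspaces;
\item $\chi>0$ on all nonzero complex subspaces;
\item $\Phi$ is expanding.
\end{enumerate}
The real matrices $(X_q,X_q^+)_{q\in\cQ}$ of given sizes that violate these conditions form an algebraic set.
\end{lemma}

\begin{proof}
Clearly (b) implies (a). Assume (a) and let $\cH\neq0$ be complex. The spaces $\cH+\overline\cH$ and $\cH\cap\overline\cH$ have real bases, and $\chi(\overline\cH)=\chi(\cH)$. So \eqref{eq:submod} gives $2\chi(\cH)>0$.

Assume (b) and let $\cY\ne0$. Let $\cY_q$ be the projection of $\cY$ to the $q$th block of coordinates, and put $\cY'=\cY_1\times\dots\times\cY_Q\supseteq\cY$ and $\cH=\cY'\Phi$. Since $\cY_qL_q\subseteq\cL_q\cap\cH^2$, we have $\cH\neq0$ and $0<\chi(\cH)\le\dim\cH-\dim\cY'$. Moreover $\cY'\Phi_q=\cY\Phi_q$ for $q\ge1$, so $\cH=\cY\Phi+\cY'\Phi_0$. It follows that $\dim\cH\le\dim\cY\Phi+\dim\cY'-\dim\cY$, which proves (c).

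Assume (c) and let $\cH\ne0$. Put $\cY=\prod_q\{y:yL_q\in\cH^2\}$. Then $\cY\Phi\subseteq\cH$ and $\chi(\cH)=\dim\cH-\dim\cY$. This is positive both for $\cY=0$ and for $\cY\neq0$.

By \eqref{eq:chirank}, the condition $\chi(\cH)\le0$ is Zariski closed jointly in the complex matrices $X_q,X_q^+$ and in $\cH$, where $\cH$ ranges over a complex Grassmannian. Grassmannians are projective, so the projection to the matrices is Zariski closed. Take the union over $\dim\cH=1,\dots,n$ and restrict to real matrices.
\end{proof}

\subsection{Nonsingular solutions of the coupled Sylvester equations}\label{ssec:core}

Let $z=(\Lambda,\Xi)$ consist of $Q$ complex $n\times n$ matrices and one further matrix $\Xi$ with $n$ columns. The group $\mathrm{SL}_n(\C)$ acts from the right by
\[
 z\cdot g:=(g^{-1}\Lambda_1g,\dots,g^{-1}\Lambda_Qg,\ \Xi g).
\]
It contains $\omega I$ with $\omega=e^{2\pi\mathrm i/n}$, and $z\cdot\omega I=(\Lambda,\omega\Xi)$.

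Let $M$ be an $n\times n$ matrix of rational functions of $z$, of rank $r\ge1$ over $\C(z)$. Then $\wedge^rM$ has rank one. Hence $\wedge^rM=ab$, where $a$ is a column of polynomials without a common factor and $b$ is a row of rational functions. By unique factorization, $a$ is determined up to a nonzero constant, and $b$ is polynomial whenever $M$ is. We call $a$ the \emph{Pl\"ucker vector} of $M$. Part (b) below is a form of Amitsur's theorem that generic matrices generate a division algebra~\cite{Amitsur}.

\begin{lemma}\label{lem:pluecker}
\begin{enumerate}[label=\rm(\alph*)]
\item If $M(z\cdot g)=M(z)g$ for all $g\in\mathrm{SL}_n(\C)$, then $a(z\cdot g)=a(z)$ for all such $g$.
\item If $M$ depends only on $\Lambda$ and $M(z\cdot g)=g^{-1}M(z)g$ for all $g\in\mathrm{SL}_n(\C)$, then $r=n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho(g)=I$ in case (a) and $\rho(g)=\wedge^rg$ in case (b). The polynomial vector $\rho(g)a(z\cdot g)$ has no common factor and spans the column space of $\wedge^rM(z)$. So it equals $\theta(g)a(z)$ for a constant $\theta(g)\neq0$. The map $\theta$ is a group homomorphism. Since $\mathrm{SL}_n(\C)$ is its own commutator subgroup, $\theta=1$. This proves (a). In case (b), $a$ depends only on $\Lambda$, and $g=\omega I$ gives $\omega^ra=a$. Thus $r=n$.
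\end{proof}

\begin{proposition}\label{prop:core}
Let $\Phi=(\Phi_0,\dots,\Phi_Q)$ be any expanding tuple of real $d\times n$ matrices. Then \eqref{eq:sylv} has a nonsingular solution $V\in\R^{n\times n}$ for almost every $\Lambda\in(\R^{n\times n})^Q$.
\end{proposition}

\begin{proof}
The case $d=0$ is trivial. Otherwise expansion gives $1\le d<n$.

\emph{Step 1: the general solution.}
Apply Corollary~\ref{cor:onto} and permute the columns of $\Phi$ so that the selected ones come first. If $\delta(\Lambda)\ne0$, then for each $\Xi\in\C^{(n-d)\times n}$ there is exactly one solution $V(\Lambda,\Xi)$ of \eqref{eq:sylv} whose last $n-d$ rows are $\Xi$. By Cramer's rule, $\delta V$ is a polynomial matrix with real coefficients, and it is linear in $\Xi$. Uniqueness gives $V(z\cdot g)=V(z)g$.

Let $r\ge1$ be the rank of $V$ over $\C(z)$. If $r=n$, choose a real $\Xi$ for which $\delta\cdot\det(\delta V)$ is a nonzero polynomial in $\Lambda$. This proves the claim. We now assume $r<n$ and derive a contradiction.

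\emph{Step 2: the column space of $V$ does not depend on $\Xi$.}
Let $a$ be the Pl\"ucker vector of $V$. Then
\begin{equation}\label{eq:ab}
 \delta^r\wedge^r V=ab
\end{equation}
with a nonzero polynomial row $b$. The left-hand side has degree $r$ in $\Xi$, so the entries of $a$ have degree at most $r<n$ in $\Xi$. By Lemma~\ref{lem:pluecker}(a), $a(\Lambda,\omega\Xi)=a(\Lambda,\Xi)$. Hence the degree in $\Xi$ of each monomial of $a$ is divisible by $n$, and it must be zero. So $a=a(\Lambda)$. By Lemma~\ref{lem:pluecker}(a) again, $a$ is invariant under simultaneous conjugation of the $\Lambda_q$.

\emph{Step 3: the column space of $V$ does not depend on $\Lambda$.}
Fix a nonzero entry $a_J$ of $a$, and let $f=a_I/a_J$ for an arbitrary entry $a_I$. Fix $q\in\cQ$. Let $D(\Lambda)$ be the matrix whose $(j,i)$ entry is $\partial f/\partial(\Lambda_q)_{ij}$. The derivative of $f$ with respect to $\Lambda_q$ in a direction $E$ is then $\operatorname{tr}(D(\Lambda)E)$. Differentiating $f(g^{-1}\Lambda g)=f(\Lambda)$ yields
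\begin{equation}\label{eq:Dequi}
 D(g^{-1}\Lambda g)=g^{-1}D(\Lambda)g .
\end{equation}

Let $\Omega$ be the dense open set of points $(\Lambda,\Xi)$ at which $\delta$, $a_J$ and $b$ are all nonzero. At such a point, $V_0=V(\Lambda,\Xi)$ has rank $r<n$, so $V_0y=0$ for some column $y\neq0$. Let $w$ be any row vector, and let $\Lambda^t$ arise from $\Lambda$ by replacing $\Lambda_q$ with $\Lambda_q+tyw$. Then $V_0$ also solves \eqref{eq:sylv} for $\Lambda^t$. By uniqueness, $V(\Lambda^t,\Xi)=V_0$ for small $t$. By \eqref{eq:ab}, $a(\Lambda^t)$ is proportional to $a(\Lambda)$, so $f(\Lambda^t)=f(\Lambda)$. Differentiation at $t=0$ gives $wD(\Lambda)y=0$. As $w$ was arbitrary, $D(\Lambda)$ is singular.

Thus $\det D$ vanishes identically. By \eqref{eq:Dequi} and Lemma~\ref{lem:pluecker}(b), $D=0$. This holds for all $q$ and $I$, so all ratios $a_I/a_J$ are constant. Consequently $\im V(\Lambda,\Xi)$ is the same $r$-dimensional space at all points of $\Omega$. In particular, there is a constant row $\zeta\ne0$ with $\zeta V=0$ identically.

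\emph{Step 4: contradiction.}
Append the row $\zeta$ to $\Phi_0$ and a zero row to each $\Phi_q$, $q\ge1$. Call the resulting tuple $\widetilde\Phi$. We claim that $\dim\widetilde\cY\widetilde\Phi\ge\dim\widetilde\cY$ for every nonzero $\widetilde\cY\subseteq\C^{1\times(d+1)}$. Let $\cY=\{y:(y,0)\in\widetilde\cY\}$. If $\cY\neq0$, then
\[
 \dim\widetilde\cY\widetilde\Phi\ge\dim\cY\Phi\ge\dim\cY+1\ge\dim\widetilde\cY .
\]
If $\cY=0$, then $\widetilde\cY$ is spanned by one vector $(y,1)$. In this case $\widetilde\cY\widetilde\Phi=0$ would mean $y\Phi_0=-\zeta$ and $y\Phi_q=0$ for $q\ge1$. Then $y\neq0$ and $\dim(\C y)\Phi=1$, which contradicts expansion. This proves the claim.

By Corollary~\ref{cor:onto} for $\widetilde\Phi$, the map $V\mapsto(\Phi_0V+\sum_q\Phi_qV\Lambda_q,\ \zeta V)$ is onto for almost every $\Lambda$. Choose such a $\Lambda$ with $\delta(\Lambda)\ne0$. Then \eqref{eq:sylv} has a solution with $\zeta V\neq0$. But every solution is of the form $V(\Lambda,\Xi)$, so this contradicts Step~3.
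\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof}

(i)$\Rightarrow$(ii). Combine Lemma~\ref{lem:expand} and Proposition~\ref{prop:core}.

\smallskip\noindent
(ii)$\Rightarrow$(iii) is clear.

\smallskip\noindent
(iii)$\Rightarrow$(iv). The assignable targets are the values of the smooth map
\[
 (V,F_1,\dots,F_Q)\mapsto\big(V^{-1}(A_q+B_qF_q)V\big)_{q\in\cQ}.
\]
Its derivative in the direction $(ZV,E_1,\dots,E_Q)$ has the components $V^{-1}(K_qZ-ZK_q+B_qE_q)V$. By Sard's theorem, the derivative is onto at some point.

\smallskip\noindent
(iv)$\Rightarrow$(i). Let $\dim\cH=s\ge1$, and let the rows of $S_q$ be a basis of $\cH_q$. Multiply the $q$th component of the map in (iv) from the left by $S_q$. Since $S_qB_q=0$, the map
\[
 Z\mapsto(S_qA_qZ-S_qZK_q)_{q\in\cQ}
\]
is onto a space of dimension $n\sum_q\dim\cH_q$. The rows of $S_q$ and $S_qA_q$ lie in $\cH$, so its kernel contains the $n(n-s)$-dimensional space $\{Z:\cH Z=0\}$. The kernel also contains $I_n$, which is not in that space. Hence $n\sum_q\dim\cH_q\le ns-1$, and $\chi(\cH)>0$.

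\smallskip\noindent
(i)$\Rightarrow$(v). By Lemma~\ref{lem:expand}, free controllability is an open condition, so it suffices to treat the given system. We assign one vector at a time, as in~\cite{HB13,Hai16}. Write $\cW_j=\operatorname{span}\{v_1,\dots,v_j\}$. Suppose that $0\le i<n$ and that independent vectors $v_1,\dots,v_i$ satisfy
\begin{equation}\label{eq:flag}
 (A_q-\lambda_{q,j}I)v_j\in\cW_{j-1}+\im B_q,\qquad q\in\cQ,
\end{equation}
for $j\le i$. Put $\cH=\cW_i^\perp$. Since $A_q\cW_i\subseteq\cW_i+\im B_q$, we have $\cH_q=(\cW_i+\im B_q)^\perp$. The space $\sum_q\cH_q(A_q-\lambda_{q,i+1}I)$ is contained in $\cH$, and by (i) the inclusion is strict. So this space annihilates some $v_{i+1}\notin\cW_i$, which is \eqref{eq:flag} for $j=i+1$. After $n$ steps, define $F_q$ on the basis $v_1,\dots,v_n$ so that $(A_q+B_qF_q-\lambda_{q,j}I)v_j\in\cW_{j-1}$.

\smallskip\noindent
(v)$\Rightarrow$(vi). Take all $\lambda_{q,i}=0$. Then every product of $n$ closed-loop matrices vanishes.

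\smallskip\noindent
(vi)$\Rightarrow$(i). Suppose that $\chi(\cH)\le0$ and $s=\dim\cH\ge1$. We can then choose modes $q_j$ and rows $\xi_j\in\cH_{q_j}$, $j=1,\dots,s$, such that the rows belonging to the same mode are independent. Let $\zeta_1,\dots,\zeta_s$ be a basis of $\cH$, and choose matrices $\Delta_q$ with $\xi_j\Delta_{q_j}=\zeta_j$. For all but finitely many $t\in\R$, the rows
\[
 \eta_j:=\xi_j(A_{q_j}+t\Delta_{q_j})=\xi_jA_{q_j}+t\zeta_j,\qquad j=1,\dots,s,
\]
form a basis of $\cH$. Fix such a $t$, as small as desired, and put $p(x)=\max_j|\eta_jx|$. There is $c>0$ with $p(x)\ge c|\xi_jx|$ for all $x$ and $j$.

Apply any causal controller to the system $(A_q+t\Delta_q,B_q)_{q\in\cQ}$, starting from an $x_0$ with $p(x_0)>0$. As in~\cite{PLG}, we choose the switching signal against the controller. At time $k$, pick $j$ with $|\eta_jx_k|=p(x_k)$ and set $\sigma(k)=q_j$. Since $\xi_jB_{q_j}=0$, every input leads to
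\[
 p(x_{k+1})\ge c|\xi_jx_{k+1}|=c|\eta_jx_k|=c\,p(x_k).
\]
So no rate $\gamma<c$ is attainable, and (vi) fails. \qed

\begin{remark}
By {\rm(ii)}, a freely controllable system can approximate \emph{every} target to any accuracy. This includes the normal targets used for approximate rectification in~\cite{GSHW}. Real poles can even be matched exactly: in {\rm(v)}, replacing $v_i$ by $\tau^iv_i$ multiplies the $(i,j)$ entry of $\Lambda_q$ by $\tau^{j-i}$, so the off-diagonal part tends to zero with $\tau$. The condition number of $V$ may grow without bound as the error decreases.
\end{remark}

\subsection{The freely controllable subspace and removal of inputs}\label{ssec:structure}

Call $\cW\subseteq\R^n$ \emph{controlled invariant} if $A_q\cW\subseteq\cW+\im B_q$ for all $q$. The spaces $\cR_q\cap\cW^2$ are then the transition spaces of a switched system on $\cW$, the \emph{restriction} to $\cW$. The restriction to $\{0\}$ counts as freely controllable.

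\begin{proposition}\label{prop:kalman}
For every system~\eqref{eq:sys}, the function $\chi$ has a largest minimizer $\cH^\star$. The space $(\cH^\star)^\perp$ is the largest controlled invariant subspace with a freely controllable restriction.
\end{proposition}

\begin{proof}
By \eqref{eq:submod}, sums of minimizers are minimizers, so $\cH^\star$ exists. If $\xi\in\cH^\star$ and $\xi B_q=0$, then $\chi(\cH^\star+\R\xi A_q)\le\chi(\cH^\star)$, and hence $\xi A_q\in\cH^\star$. So $(\cH^\star)^\perp$ is controlled invariant.

Let $\cW$ be controlled invariant and $\cH'=\cW^\perp$. The annihilator of $\cR_q\cap\cW^2$ is $\cL_q+(\cH')^2$. For $\cH\supseteq\cH'$ it meets $\cH^2$ in $(\cL_q\cap\cH^2)+(\cH')^2$. So the function \eqref{eq:chi} of the restriction has the value $\chi(\cH)-\chi(\cH')$ at $\cH/\cH'$. The restriction is therefore freely controllable if and only if $\chi(\cH)>\chi(\cH')$ for all $\cH\supsetneq\cH'$. This holds for $\cH'=\cH^\star$. If it holds for $\cH'$, then $\cH^\star\subseteq\cH'$, because \eqref{eq:submod} gives $\chi(\cH'+\cH^\star)\le\chi(\cH')$.
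\end{proof}

Heymann's lemma~\cite{Heymann} reduces a controllable pair to a controllable single-input pair. In the switched case, inputs can be removed until $d=n-1$, and the mode may be chosen freely at each step.

\begin{lemma}\label{lem:heymann}
Let \eqref{eq:sys} be freely controllable with $d\le n-2$, and let $q\in\cQ$. Then $\cR_q$ contains a hyperplane which is again a transition space and whose substitution for $\cR_q$ preserves free controllability.
\end{lemma}

\begin{proof}
Call a real subspace $\cH$ \emph{tight} if $\chi(\cH)=1$. By \eqref{eq:submod}, two tight subspaces with nonzero intersection have a tight sum. So distinct maximal tight subspaces meet only in $0$.

The maximal tight subspaces of dimension $s$ form a semialgebraic subset $\mathcal T_s$ of a Grassmannian. We use the dimension theory of such sets~\cite[Section~2.8]{BCR} and consider only those $s$ with $\mathcal T_s\neq\emptyset$. The set of pairs $(\cH,\xi)$ with $\cH\in\mathcal T_s$ and $0\ne\xi\in\cH$ has dimension $\dim\mathcal T_s+s$, and it projects injectively to $\R^{1\times n}$. Hence $\dim\mathcal T_s\le n-s$. For $\cH\in\mathcal T_s$ we have
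\[
 \dim(\cL_q+\cH^2)=2s+d_q-\dim\cH_q\le2s+\sum_{p\in\cQ}(d_p-\dim\cH_p)=s+d+1\le n+s-1 .
\]
So the union of the spaces $\cL_q+\cH^2$ over all tight $\cH$ has dimension at most $2n-1$.

Choose $\ell\in\R^{1\times2n}$ outside this union and outside $\cL_q$, and replace $\cL_q$ by $\cL_q'=\cL_q+\R\ell$. This lowers $\chi(\cH)$ by one if $\ell\in\cL_q+\cH^2$ and leaves it unchanged otherwise. The new function $\chi'$ is therefore positive on all nonzero subspaces. In particular, $\cL_q'$ contains no row $(\eta,0)\ne0$, since that would give $\chi'(\R\eta)\le0$. Thus $(\cL_q')^\perp$ is a transition space.
\end{proof}

The next corollary extends the genericity results for triangular closed loops in~\cite{HB13,Hai16} to general targets, and it includes a converse.

\begin{corollary}
Fix $n$, $m$ and $Q$. If $Q(n-m)<n$, then almost every system~\eqref{eq:sys} is freely controllable. Otherwise no system is.
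\end{corollary}

\begin{proof}
The second claim follows from $d\ge Q(n-m)$. For the first, one example suffices by Lemma~\ref{lem:expand}. Start from a system with $\rank B_q=n$ for all $q$. If $m<n$, apply Lemma~\ref{lem:heymann} $n-m$ times to each mode.
\end{proof}

\section{Data-driven assignment}\label{sec:data}

We now assume that the matrices $A_q,B_q$ are unknown. We characterize informative data, show how the characterization is verified, and determine the shortest experiment.

\subsection{Data informativity}

As in~\cite{SGHW}, let $U_q\in\R^{m\times T_q}$ and $X_q,X_q^+\in\R^{n\times T_q}$ collect $T_q$ noise-free transitions of mode $q$, so that $X_q^+=A_qX_q+B_qU_q$. Put $\Sigma_q=\{(A,B):X_q^+=AX_q+BU_q\}$. The data are \emph{informative for the target} $\Lambda$ if there are a nonsingular real $V$ and real $F_q$ such that $(A+BF_q)V=V\Lambda_q$ for all $(A,B)\in\Sigma_q$ and all $q$.

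\begin{theorem}\label{thm:data}
For noise-free data the following are equivalent:
\begin{enumerate}[label=\rm(\roman*)]
\item every real matrix $S\neq0$ with $n$ columns satisfies
\begin{equation}\label{eq:datatest}
 \sum_{q\in\cQ}\rank\begin{bmatrix}SX_q\\SX_q^+\end{bmatrix}>(2Q-1)\rank S;
\end{equation}
\item the data are informative for almost every target;
\item the targets for which the data are informative do not form a null set.
\end{enumerate}
In this case, for every choice of real diagonals, the data are also informative for some upper triangular target with these diagonals.
\end{theorem}

\begin{proof}
Informativity for $\Lambda$ is equivalent to the existence of a nonsingular $V$ and of matrices $G_q$ with
\begin{equation}\label{eq:G}
 X_qG_q=V,\qquad X_q^+G_q=V\Lambda_q,\qquad q\in\cQ .
\end{equation}
This is proved for diagonal targets in~\cite[Theorem~9]{SGHW}, and the argument carries over. Indeed, if \eqref{eq:G} holds, then $F_q=U_qG_qV^{-1}$ has the required property. Conversely, if the data are informative, then $A+BF_q$ is constant on $\Sigma_q$. Hence each row annihilating $\left[\begin{smallmatrix}X_q\\U_q\end{smallmatrix}\right]$ also annihilates $\left[\begin{smallmatrix}I\\F_q\end{smallmatrix}\right]$. So $X_qG_q=V$ and $U_qG_q=F_qV$ for some $G_q$, and \eqref{eq:G} follows.

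Each of (i)--(iii) forces $\rank X_q=n$ for all $q$. For (ii) and (iii) this follows from \eqref{eq:G}. For (i), a nonzero row $S$ with $SX_q=0$ would violate \eqref{eq:datatest}. The spaces $\im\left[\begin{smallmatrix}X_q\\X_q^+\end{smallmatrix}\right]$ are therefore the transition spaces of an auxiliary switched system. By \eqref{eq:G}, its assignable targets are exactly those for which the data are informative. By \eqref{eq:chirank}, it is freely controllable if and only if (i) holds. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Verification in polynomial time}

Although \eqref{eq:datatest} involves infinitely many matrices $S$, it reduces to one noncommutative rank.

\begin{proposition}\label{prop:poly}
For rational data, condition {\rm(i)} of Theorem~\ref{thm:data} is decidable in deterministic polynomial time, with $n$ and $Q$ part of the input. The same holds for free controllability of a system with rational matrices.
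\end{proposition}

\begin{proof}
Compute $\Phi$ from the annihilators of the data spaces, or of the transition spaces. By Lemma~\ref{lem:expand} we must decide whether $\Phi$ is expanding, and we may assume $d\ge1$. Since $\dim\cY\Phi\le n$, expansion is equivalent to
\begin{equation}\label{eq:ratio}
 n\dim\cY\Phi\ge(n+1)\dim\cY\qquad\text{for all }\cY .
\end{equation}
Let $\widehat\Phi$ be the tuple of all $\Phi_j\otimes E$, where $E$ runs through the matrix units of size $(n+1)\times n$. For a subspace $\widehat\cY$ of $\C^{1\times d}\otimes\C^{1\times(n+1)}$, let $\cY$ be the smallest space with $\widehat\cY\subseteq\cY\otimes\C^{1\times(n+1)}$. Then $\widehat\cY\widehat\Phi=\cY\Phi\otimes\C^{1\times n}$. Moreover $\dim\widehat\cY\le(n+1)\dim\cY$, and equality is attained for each $\cY$. By Theorem~\ref{thm:nc}(a), \eqref{eq:ratio} holds if and only if $\ncrank\widehat\Phi=(n+1)d$. Theorem~\ref{thm:nc}(c) completes the proof.
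\end{proof}

\begin{remark}
The design itself needs only linear algebra. Given $\Lambda$, draw a Gaussian element $(V,G_1,\dots,G_Q)$ of the solution space of \eqref{eq:G}. If the data are informative for $\Lambda$, then $\det V$ is a nonzero polynomial on this space. So $V$ is nonsingular with probability one, and the gains $F_q=U_qG_qV^{-1}$ assign $\Lambda$.
\end{remark}

\subsection{The shortest experiment}

Identifying all modes takes at least $Q(n+m)$ transitions. The number needed for assignment does not depend on $m$.

\begin{theorem}\label{thm:experiment}
Let \eqref{eq:sys} be freely controllable. For positive integers $T_1,\dots,T_Q$ put $t_q:=\min\{T_q,\ n+\rank B_q\}$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $\sum_qt_q\le(2Q-1)n$, then any noise-free data of lengths $T_q$ are informative only for a null set of targets.
\item If $\sum_qt_q>(2Q-1)n$, run one trajectory for $T_1$ steps in mode $1$, then for $T_2$ steps in mode $2$, and so on. For every initial state and almost every input sequence, the resulting data are informative for almost every target.
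\end{enumerate}
In particular, the least total number of transitions in data that are informative for almost every target is $(2Q-1)n+1$.
\end{theorem}

\begin{proof}
Since $\rank\left[\begin{smallmatrix}X_q\\X_q^+\end{smallmatrix}\right]\le t_q$, part (a) follows from Theorem~\ref{thm:data} with $S=I_n$.

In (b), the data are affine functions of the input sequence. By Lemma~\ref{lem:expand} it suffices to find one input sequence for which \eqref{eq:datatest} holds for all $S\neq0$. We have $t_q\le\dim\cR_q$ and $\sum_q(2n-t_q)\le n-1$. Repeated use of Lemma~\ref{lem:heymann} therefore gives a freely controllable system with transition spaces $\cR_q'\subseteq\cR_q$ of dimensions $t_q$. Represent $\cR_q'$ by a pair $(A',B')$ in which $B'$ has full column rank $m'=t_q-n\ge1$. This pair is controllable.

From any initial state, $(A',B')$ has a trajectory whose first $t_q$ transitions span $\cR_q'$. We recall the argument of~\cite{vW}. Suppose that $k<t_q$ and that the state--input pairs $(x_j,w_j)$, $j<k$, are independent with span $\mathcal Z$. If $(x_k,w)\in\mathcal Z$ for all $w$, then $\mathcal Z=\mathcal X\times\R^{m'}$, where $\mathcal X=\operatorname{span}\{x_0,\dots,x_{k-1}\}$ contains $x_k$. Hence $A'\mathcal X+\im B'=\operatorname{span}\{x_1,\dots,x_k\}\subseteq\mathcal X$. Controllability gives $\mathcal X=\R^n$ and thus $k=t_q$, a contradiction. So the next pair can always be chosen independent of the previous ones.

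Extend each such trajectory to $T_q$ transitions in $\cR_q'$, and concatenate over $q$. Since $\cR_q'\subseteq\cR_q$, the result is a trajectory of~\eqref{eq:sys}. Its data span the spaces $\cR_q'$, so they satisfy~\eqref{eq:datatest}.

Finally, $\sum_q(n+\rank B_q)=2Qn-d\ge(2Q-1)n+1$. So there are lengths $T_q\le n+\rank B_q$ whose sum is exactly $(2Q-1)n+1$.
\end{proof}

\section{Examples}\label{sec:examples}

All examples have two modes. We write $y=(y_1,\dots,y_n)^\top$ for the state and $y^+$ for its successor. Each component of $y^+$ that is not listed equals a separate input.

\subsection{Controllable modes and the input count do not suffice}

Let $n=3$ and $m=2$, with $y_1^+=2y_2$ in mode $1$ and $y_2^+=2y_1$ in mode $2$. Both modes are controllable, and $d=2<n$. However, $\chi(\cH)=0$ for $\cH=\operatorname{span}\{e_1^\top,e_2^\top\}$. The system is not even stabilizable, because the switching signal can double $\max\{|y_1|,|y_2|\}$ in every step.

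\subsection{Free controllability without exact rectification}

Let $n=5$ and $m=3$, with
\[
 \text{mode 1: } y_1^+=y_2,\ y_3^+=y_5,\qquad\text{mode 2: } y_1^+=y_3,\ y_2^+=y_4 .
\]
The solutions of \eqref{eq:sylv} are the matrices with rows $\xi$, $\xi\Lambda_1$, $\xi\Lambda_2$, $\xi\Lambda_1\Lambda_2$, $\xi\Lambda_2\Lambda_1$. For $\xi=e_1^\top$ and $\Lambda_q=A_q$ this matrix is $I_5$. So almost every target is assignable, and the system is freely controllable. If $\Lambda_1$ and $\Lambda_2$ commute, then the last two rows coincide. Thus the system is not feedback rectifiable for any poles, and ``almost every'' in Theorem~\ref{thm:main}(ii) cannot be replaced by ``every''.

\subsection{Rectification without free controllability}

Let $n=4$ and $m=2$, with
\[
 \text{mode 1: } y_1^+=y_2,\ y_3^+=y_4,\qquad\text{mode 2: } y_1^+=y_3,\ y_2^+=y_4 .
\]
The vector $(1,\lambda,\mu,\lambda\mu)^\top$ is an admissible common eigenvector for the pole pair $(\lambda,\mu)$. Hence the system is rectifiable with almost all real poles, and it is stabilizable at every rate. But $d=n$, so it is not freely controllable. Change the last equation to $y_2^+=y_4+\varepsilon y_1$ with $\varepsilon\ne0$. The four listed right-hand sides then determine $y$, and the switching signal can enforce $\|y^+\|\ge c\|y\|$ for some $c>0$. So the neighborhood in Theorem~\ref{thm:main}(vi) cannot be omitted.

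\section{Conclusion and outlook}\label{sec:conclusion}

Free controllability is necessary and sufficient for assigning almost every closed-loop switched system up to a common change of coordinates. It also decides whether stabilizability at every rate survives all small perturbations of the plant. It can be tested in polynomial time on rational noise-free data, and when it holds, $(2Q-1)n+1$ transitions are necessary and sufficient to pass the test.

We have not described the exceptional set of targets, and we give no bound on the condition number of $V$. Such a bound would be needed to carry the results over to disturbed data. It is also open how far dwell-time constraints relax the requirement $d<n$.

\begin{thebibliography}{99}

\bibitem{Liberzon} D.~Liberzon. \emph{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem{Wonham} W.~M. Wonham. On pole assignment in multi-input controllable linear systems. \emph{IEEE Trans. Automat. Control}, 12:660--665, 1967.

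\bibitem{Moore} B.~C. Moore. On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment. \emph{IEEE Trans. Automat. Control}, 21:689--692, 1976.

\bibitem{HB13} H.~Haimovich and J.~H. Braslavsky. Sufficient conditions for generic feedback stabilizability of switching systems via Lie-algebraic solvability. \emph{IEEE Trans. Automat. Control}, 58, 2013. arXiv:1109.3070.

\bibitem{Hai16} H.~Haimovich. Simultaneous triangularization of switching linear systems: arbitrary eigenvalue assignment and genericity. \emph{IEEE Trans. Automat. Control}, 61:2572--2578, 2016.

\bibitem{HGWTR} M.~C. Honecker, H.~Gernandt, K.~Wulff, C.~Trunk, and J.~Reger. Feedback rectifiable pairs and stabilization of switched linear systems. arXiv:2308.10591, 2024.

\bibitem{PLG} F.~Picchiotti, T.~Alves Lima, and A.~Girard. Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems. arXiv:2604.26455, 2026.

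\bibitem{SGHW} P.~Schmitz, H.~Gernandt, M.~C. Honecker, and K.~Worthmann. Data informativity for feedback rectification of switched linear systems. arXiv:2607.19578, 2026.

\bibitem{vWETC} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel. Data informativity: a new perspective on data-driven analysis and control. \emph{IEEE Trans. Automat. Control}, 65:4753--4768, 2020.

\bibitem{GSHW} H.~Gernandt, P.~Schmitz, M.~C. Honecker, and K.~Worthmann. Data informativity for robust feedback rectification of switched linear systems. arXiv:2611.27278, 2026.

\bibitem{King} A.~D. King. Moduli of representations of finite dimensional algebras. \emph{Quart. J. Math.}, 45:515--530, 1994.

\bibitem{CB} W.~Crawley-Boevey. On homomorphisms from a fixed representation to a general representation of a quiver. \emph{Trans. Amer. Math. Soc.}, 348:1909--1919, 1996.

\bibitem{BK} M.~Bre\v{s}ar and I.~Klep. A local-global principle for linear dependence of noncommutative polynomials. \emph{Israel J. Math.}, 193, 2013. arXiv:1103.1884.

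\bibitem{Volcic} J.~Vol\v{c}i\v{c}. Matrix coefficient realization theory of noncommutative rational functions. \emph{J. Algebra}, 499, 2018. arXiv:1505.07472.

\bibitem{DM} H.~Derksen and V.~Makam. Polynomial degree bounds for matrix semi-invariants. \emph{Adv. Math.}, 310:44--63, 2017. Numbering as in arXiv:1512.03393.

\bibitem{FR} M.~Fortin and C.~Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.}, 52:B52f, 2004.

\bibitem{IQS} G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. \emph{Comput. Complexity}, 27:561--593, 2018.

\bibitem{Amitsur} S.~A. Amitsur. The $T$-ideals of the free ring. \emph{J. London Math. Soc.}, 30:470--475, 1955.

\bibitem{Heymann} M.~Heymann. Comments on ``On pole assignment in multi-input controllable linear systems''. \emph{IEEE Trans. Automat. Control}, 13:748--749, 1968.

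\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{vW} H.~J. van Waarde. Beyond persistent excitation: online experiment design for data-driven modeling and control. \emph{IEEE Control Syst. Lett.}, 6:319--324, 2022.

\end{thebibliography}

\end{document}
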